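# The Price of Robustness to Inherent Bellman Error: A Staircase in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for planning with $d$ linear features typically multiply the inherent Bellman error by $\sqrt d$. This factor is often regarded as unavoidable, but the standard lower bound applies only to agents that cannot afford to try every action. We determine the cost of a smaller factor in discounted MDPs with $A$ actions, under the truncated inherent Bellman error of Hao et al. [2022].

Fix $\alpha\in(0,1/2)$ with $1/(2\alpha)$ not an integer, and let $\log A=d^{o(1)}$. For large $d$, the worst-case query cost of the factor $d^\alpha$ is $A^{\lfloor 1/(2\alpha)\rfloor}$, up to a polynomial of fixed degree in the other parameters. The upper bound needs only online access, and the lower bound holds with random access. For any fixed number of actions, polynomially many queries give the factor $O(\log d)$. The algorithm behind these bounds takes exponential time. With local access we also give a polynomial-time planner. At the horizon dependence of Hao et al., it replaces $\sqrt d$ by $A^2e^{2\sqrt{\ln A\ln d}}$, up to logarithms.

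## 1 Introduction

A guarantee for reinforcement learning (RL) with function approximation has a statistical term, which shrinks with more data, and a misspecification term, which does not. The second term determines how good the features must be. We study it under three protocols:

- *Online access.* The agent follows trajectories and may restart at the initial state.
- *Local access.* The agent may query any state it has already observed.
- *Random access.* The agent may query any state.

Hao et al. [2022] proposed Confident-LSVI, an efficient planner for local access. Let $\mathcal I$ be the inherent Bellman error (IBE) of truncated linear value functions, and let $H$ be the effective horizon. Their policy is $\varepsilon+\widetilde O(\sqrt d\,H^2\mathcal I)$-suboptimal. The bound is useful only if $\mathcal I$ decreases like $1/\sqrt d$, so adding features can make it worse even when the approximation improves.

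The usual justification for $\sqrt d$ is a bandit with nearly orthogonal arms [Du et al., 2020, Lattimore et al., 2020, Zanette et al., 2020]. That example is hard because there are too many arms to enumerate. Confident-LSVI, however, enumerates the actions at every state it sees. The lower bound therefore leaves open the regime in which the planner is efficient.

We say that a planner has *amplification* $\kappa$ if, given any $\varepsilon$, it returns an $(\varepsilon+\kappa H\mathcal I)$-optimal policy with probability at least $2/3$. Under the assumptions of Hao et al., we find that the query cost of amplification follows a staircase.

| Amplification | Sufficient, up to a fixed polynomial | Necessary |
|---|---|---|
| $d^\alpha$, $\frac14<\alpha<\frac12$ | $A$ | $\Omega(A)$ |
| $d^\alpha$, $\frac16<\alpha<\frac14$ | $A^2$ | $\Omega(A^2)$ |
| $d^\alpha$, $\frac1{2\ell+2}<\alpha<\frac1{2\ell}$ | $A^\ell$ | $\Omega(A^\ell)$ |

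Here $\alpha$ and the discount factor are fixed, $d$ is large, and $\log A=d^{o(1)}$. Amplification $O(\log d)$ costs at most $d^{O(\log A)}$ times a polynomial, so it is affordable for every fixed $A$. When $A=d$, no polylogarithmic amplification is possible with polynomially many queries.

These are statements about queries. We also give a polynomial-time local planner whose misspecification term is $\widetilde O(d^{o(1)}H^2\mathcal I)$ whenever $A=d^{o(1)}$.

The main idea is that truncation corrects errors. We can add several approximately linear functions, remove their accumulated error with a threshold, and apply a Bellman backup to get an approximately linear function again. If many disjoint regions could each hide a reward, repeating this step would shatter more points than $d$ dimensions allow.

## 2 Related Work

**Low inherent Bellman error** The notion goes back to Munos and Szepesvári [2008]. Zanette et al. [2020] obtain a $\sqrt d$ factor online and give the bandit lower bound discussed above. For exact Bellman completeness, efficient online algorithms are due to Golowich and Moitra [2024] for a constant number of actions and to Fan [2026] for arbitrary finite action sets. Guarantees for misspecified linear MDPs also lose a polynomial in $d$ [Jin et al., 2020, Vial et al., 2022].

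**$Q_\pi$-realizability** When every policy has approximately linear action values, local planning is possible with a $\sqrt d$ factor [Yin et al., 2022, Weisz et al., 2022]. Few actions do not help in that setting. Du et al. [2020] show that an approximation error of order $\sqrt{H/d}$ can force exponentially many queries with two actions.

**Dimension-free misspecification** Foster and Rakhlin [2020] obtain a $\sqrt A$ factor in contextual bandits. Amortila et al. [2024] avoid amplification by the coverage coefficient in online RL, assuming bounded coverability. They compare two predictors only where the predictors disagree, and our elimination test borrows this idea.

**Techniques** Our first algorithm combines halving [Littlestone, 1988], optimistic elimination [Jiang et al., 2017], and a decoupling argument in the style of Zhang [2022]. The second uses random sampling as in Clarkson [1995], semidefinite rounding as in Nemirovski et al. [1999], and a nonstationary output policy [Scherrer and Lesner, 2012]. The lower bound starts from the tree of Du et al. [2020] and uses an interpolation argument of the kind found in Candès and Tao [2005].

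## 3 Problem Setting

**Notation** We write $\mathrm{cl}(y)=\min\{1,\max\{0,y\}\}$ and $\mu(f)=\mathbb E_{x\sim\mu}f(x)$. Functions carry the supremum norm and vectors the Euclidean norm. The letters $C,C_0,C_1,\dots$ denote absolute constants. "Poly" means a polynomial of absolute degree, and $\widetilde O$ hides logarithms of $d,A,H,1/\varepsilon,1/\delta$.

**Infinite-horizon MDP** The MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, and an initial state $s_0$. Rewards lie in $[0,1]$ and have mean $R$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A query at a state-action pair $x$ returns a reward $r$ and a state $s'\sim P(\cdot|x)$. The Bellman operator is
$$\mathcal TQ(x)=R(x)+\gamma\,\mathbb E\big[\max_aQ(s',a)\mid x\big].$$

For a policy $\pi$, let $V_\pi$ be its value and $x_h$ its pair at time $h\ge0$. Its occupancy measure is $\mu_\pi=(1-\gamma)\sum_h\gamma^h\,\mathrm{Law}_\pi(x_h)$. Let $P_x^j$ be the law of the pair reached from $x$ after $j$ transitions, each followed by a uniformly random action.

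**Linear function approximation** Features satisfy $\|\phi(x)\|\le1$ and $d\ge2$. A *linear function* is one of the form $Q_w=\phi^\top w$. Let $\Pi$ truncate to $[0,H]$, let $V_w(s)=\max_a\Pi Q_w(s,a)$, and let $\pi_w$ be greedy for $Q_w$.

**Definition 3.1** (Inherent Bellman error [Hao et al., 2022]). For a known $b\ge1$,
$$\mathcal I=\sup_{v\in\mathbb R^d}\ \min_{\|w\|\le b}\|Q_w-\mathcal T\Pi Q_v\|_\infty .$$

**Remark 3.2.** Zanette et al. [2020] define the IBE through untruncated backups of bounded linear functions. Our upper bounds use the truncation, and we do not claim them for that variant.

**Two operators** Define
$$Uf(x)=\gamma\,\mathbb E\big[\max_a\mathrm{cl}f(s',a)\mid x\big],\qquad Bf(x)=\gamma\,\mathbb E\Big[\sum_af(s',a)\Bigm| x\Big],$$
with the conventions $U^0f=\mathrm{cl}f$ and $B^0f=f$. The following facts come directly from the definitions.

- **(P1)** $U$ is monotone, and $U(f+c)\le Uf+c$ for constants $c\ge0$. Hence $U$ is nonexpansive.
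- **(P2)** $Uf\le B\,\mathrm{cl}f$, and $B^jf(x)=(\gamma A)^jP^j_x(f)$.
- **(P3)** Suppose $\mathrm{cl}f\ge g-c-D$, where $0\le g\le1$, $D\ge0$, and $c\ge0$ is constant. Then $Uf\ge Ug-c-BD$.
- **(P4)** Under any policy, $\gamma^j\,\mathbb E[\mathrm{cl}f(x_{h+j})\mid x_0,\dots,x_h]\le U^jf(x_h)$.

## 4 Algorithms

Both algorithms take a lookahead parameter $j$ with $0\le j<\lceil\log_2(2d+4)\rceil$. Set
$$k=\big\lceil(2d+4)^{1/(j+1)}\big\rceil,\qquad n=(2k)^{j+1}\le4(2d+4)^3,$$
$$\theta=\min\Big\{2k,\sqrt{8k\ln(16kn^2A^j)}\Big\},\qquad \kappa_j=2(j+1)\theta+4 .$$
Thus $\kappa_j=\widetilde O(d^{1/(2j+2)})$. At the largest $j$ we have $k=2$ and $\kappa_j=O(\log d)$.

Neither algorithm knows $\mathcal I$. Each runs once for every guess $\iota\in\{\iota_0,2\iota_0,4\iota_0,\dots\}\cap(0,1]$, with
$$\eta=6\iota/H .$$
The runs produce candidate policies. Rollouts from $s_0$ estimate all their values to accuracy $\varepsilon/4$, with failure probability at most $\delta/4$. The candidate with the best estimate is returned.

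### 4.1 A query-efficient algorithm

Let $\iota_0=\varepsilon/(34\kappa_jH)$. Let $\mathcal N$ be an $(\iota/2)$-net of the ball of radius $b$, with $|\mathcal N|\le(5b/\iota)^d$. For $W\subseteq\mathcal N$, define
$$\nu_W=\frac12\mu_{\rm unif}+\frac1{2|W|}\sum_{w\in W}\mathbb E_{x\sim\mu_{\pi_w}}P_x^j ,$$
where $\mu_{\rm unif}$ is the occupancy measure of the uniform policy. A transition $(x,r,s')$ with $x\sim\nu_W$ can be sampled online using at most $H+j$ expected queries.

Let $\bar Q_w$ be $Q_w$ truncated to $[-4H,5H]$. For $w,w'\in\mathcal N$, the test statistic of a transition is
$$Y_{w,w'}=\mathbf 1\{|Q_{w-w'}(x)|>6\iota\}\Big(\operatorname{sgn}(Q_{w-w'}(x))\big(\bar Q_w(x)-r-\gamma V_w(s')\big)-3\iota\Big).$$
The parameters are
$$M=\lfloor\log_2|\mathcal N|\rfloor+1,\quad\lambda=\ln\frac{6M|\mathcal N|}\delta,\quad\omega=\frac{\iota}{128H^2},\quad p=\frac{\eta^2}{32n^2A^j},\quad m=\Big\lceil\frac{4\lambda}{p\,\omega\iota}\Big\rceil .$$

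> **Algorithm 1** Lookahead-Halving (one guess $\iota$)
>
> For each $v\in\{0,H\iota,2H\iota,\dots\}\cap[0,H]$, set $W\leftarrow\{w\in\mathcal N:V_w(s_0)\ge v\}$. Run the following phase $M$ times, stopping if $W$ is empty.
>
> 1. Draw $\lceil4\ln(3/\delta)\rceil$ uniform elements of $W$ and record their greedy policies as candidates.
> 2. Draw $m$ independent transitions with $x\sim\nu_W$.
> 3. Delete $w$ from $W$ if $\omega\sum Y_{w,w'}>\lambda$ for some $w'\in\mathcal N$, where the sum is over these transitions.

### 4.2 A polynomial-time algorithm

Like Confident-LSVI, our second algorithm builds coresets with an uncertainty check. The check examines the features reached $L=j+1$ steps after a pair. Set
$$K=\Big\lceil H\ln\frac{8H}\varepsilon\Big\rceil,\quad\lambda=\Big\lceil C_0\ln\frac{dA^LH}{\varepsilon\delta}\Big\rceil,\quad\iota_0=\frac{\varepsilon}{C_1A^{2L}\kappa_j\lambda K^2},$$
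$$\Delta=10\kappa_j\eta,\qquad\rho=\frac{\eta^2}{2n^2A^L},\qquad m=\Big\lceil\frac{C_2d\lambda}{\rho^2}\Big\rceil .$$

A *probe* $\mathcal Y_x$ consists of $m$ independent draws from $P_x^L$. For a set $\mathcal C$ of probed pairs, let $\mathcal Y_{\mathcal C}$ be the union of their probes. With $\|z\|_\Sigma^2=z^\top\Sigma z$, define
$$\mathrm{unc}(x|\mathcal C)=\gamma^L\max_{\substack{\Sigma\succeq0\\ \operatorname{tr}\Sigma\le(6b/\eta)^2}}\Big[\frac1m\sum_{z\in\mathcal Y_x}\min\{1,\|\phi(z)\|_\Sigma^2\}-128\lambda\max_{y\in\mathcal Y_{\mathcal C}}\|\phi(y)\|_\Sigma^2\Big].$$
The objective is concave. Solving it approximately gives a check that passes if $\mathrm{unc}\le\Delta$ and fails if $\mathrm{unc}>2\Delta$.

> **Algorithm 2** Lookahead-VI (one guess $\iota$)
>
> 1. For each $h<L$, draw $m$ independent samples of $x_h$ under the uniform policy. Call their union $\mathcal D_0$.
> 2. For $r=0,\dots,K-1$:
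>    - Draw a fresh probe for each $x\in\mathcal D_r$. Set $\mathcal X\leftarrow\mathcal D_r$ and $\mathcal C\leftarrow\emptyset$.
>    - Repeat $\lambda$ times, or until $\mathcal X$ is empty: add $2n$ independent uniform draws from $\mathcal X$ to $\mathcal C$, then remove from $\mathcal X$ every pair that passes the check against $\mathcal C$.
>    - Set $\mathcal D_{r+1}\leftarrow\mathcal Y_{\mathcal C}$.
> 3. Set $\mathcal D=\bigcup_r\mathcal D_r$ and $Q_0=0$. For $i=1,\dots,K$:
>    - Estimate $\mathcal T\Pi Q_{i-1}$ on $\mathcal D$ to accuracy $\iota$ with fresh queries.
>    - Let $Q_i=Q_{w_i}$, where $w_i$ minimizes the largest absolute fitting error on $\mathcal D$ over $\|w\|\le b$, to within $\iota$.
> 4. Record the policy that is greedy for $Q_{K-h}$ at each time $h<K$ and arbitrary afterwards.

## 5 Analysis

Both upper bounds rest on one structural fact. Among polynomially many linear functions that can each be made large, the regions where they exceed the error level cannot be nearly disjoint, as seen from $j$ steps earlier.

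**Lemma 5.1** (Overlap). Let $\iota>0$ satisfy $\iota\ge\mathcal I$, and let $\eta=6\iota/H$. Suppose linear functions $f_1,\dots,f_n$ and pairs $x_1,\dots,x_n$ satisfy $U^jf_i(x_i)\ge\kappa_j\eta$ for every $i$. With $G_l=\{|f_l|>\eta\}$,
$$\sum_{i\ne l}B^j\mathbf 1_{G_l}(x_i)>\eta/4 .$$

We now state the main results. Throughout, $\varepsilon,\delta\in(0,1)$, $\mathcal I$ is as in Definition 3.1, and $j$ is in the range given in Section 4.

**Theorem 5.2** (Upper bound). With probability at least $1-\delta$, Lookahead-Halving returns a policy $\pi$ with
$$V^*(s_0)-V_\pi(s_0)\le\varepsilon+34\,\kappa_jH\mathcal I .$$
It needs only online access. Its expected number of queries is at most $A^j\cdot\mathrm{poly}(d,H,1/\varepsilon,\log b,\log(1/\delta))$.

**Theorem 5.3** (Lower bound). Let $\ell\ge1$ be an integer, let $\iota\in(0,1]$, and suppose
$$d\ge4\ell\big(C\ell H^2\ln(dA)/\iota^2\big)^\ell .$$
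There are $A^\ell$ MDPs with common features and transitions, each with $\mathcal I\le\iota$ for $b=28Hd$, such that the following holds. Suppose a random-access planner returns, on each of them with probability at least $2/3$, a policy with suboptimality below $\gamma^{\ell-1}/2$. Then on one of them it makes at least $(A^\ell-2)/12$ expected queries.

**Query cost** The two theorems match in the exponent of $A$.

**Corollary 5.4.**

1. Fix $\gamma$ and $\alpha\in(0,1/2)$ with $1/(2\alpha)$ not an integer, and put $\ell=\lfloor1/(2\alpha)\rfloor$. Let $\ln A=d^{o(1)}$. For large $d$, amplification $d^\alpha$ is achievable online with $A^\ell\,\mathrm{poly}(d,H,1/\varepsilon,\log b)$ expected queries. It requires $(A^\ell-2)/12$ expected queries with random access, already for a constant $\varepsilon$ and $b=28Hd$.
2. Amplification $O(\log d)$ is achievable online with $(2d+4)^{\log_2A}\,\mathrm{poly}(d,H,1/\varepsilon,\log b)$ expected queries.
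3. For $A=d$ and any fixed $c>0$, amplification $(\ln d)^c$ requires $d^{\Omega(\log d/\log\log d)}$ queries, with $H=O(\log d)$, $b=28Hd$, and $\varepsilon$ of constant order.

*Proof.* For the upper bound in part 1, take $j=\ell$ and note that $1/(2\ell+2)<\alpha$. For part 2, take the largest $j$.

For the lower bounds, consider a planner with amplification $\kappa$. Put $\varepsilon=\gamma^{\ell-1}/8$ and $\iota=\gamma^{\ell-1}/(4\kappa H)$. Theorem 5.3 then applies whenever
$$d\ge4\ell\big(16C\ell H^4\gamma^{2-2\ell}\kappa^2\ln(dA)\big)^\ell .$$
In part 1 the right side is $d^{2\alpha\ell+o(1)}$, and $2\alpha\ell<1$. For part 3, take $\gamma=1-1/\ell$ and $\ell=\lfloor c'\ln d/\ln\ln d\rfloor$, with $c'>0$ small in terms of $c$. ∎

**Computational cost** Lookahead-Halving enumerates a net and takes time exponential in $d$. Lookahead-VI avoids this at the price of a larger error.

**Theorem 5.5** (Polynomial time). With local access and probability at least $1-\delta$, Lookahead-VI returns a nonstationary policy $\pi$ with
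$$V^*(s_0)-V_\pi(s_0)\le\varepsilon+\widetilde O\big(A^{2L}d^{1/(2L)}H^2\mathcal I\big).$$
Its numbers of queries and arithmetic operations are $\mathrm{poly}(d,A^L,H,1/\varepsilon,\log b,\log(1/\delta))$. For $L=\big\lceil\frac12\sqrt{\ln d/\ln A}\,\big\rceil$, these costs are polynomial in $A$ and $d$ jointly, and the error is
$$\varepsilon+\widetilde O\big(A^2e^{2\sqrt{\ln A\ln d}}\,H^2\mathcal I\big).$$

### 5.1 Comparison to Existing Results

- *Comparison to Hao et al. [2022].* The assumptions are the same. For fixed $A$, their factor $\sqrt d\,H^2$ becomes $H\log d$ with polynomially many queries, and $d^{o(1)}H^2$ (up to logarithms) in polynomial time. Our polynomial costs have higher degree than theirs, and our query costs depend on $A$.
- *Comparison to the bandit lower bound.* The construction used by Zanette et al. [2020] corresponds to $\ell=1$. Theorem 5.3 shows that an agent that can try all $A$ actions, but not all $A^2$ pairs of actions, meets a second barrier near $d^{1/4}$. Further barriers follow near $d^{1/6}$, $d^{1/8}$, and so on.
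- *Comparison to Amortila et al. [2024].* We assume no coverability. The instances of Theorem 5.3 have $A^\ell$ policies with disjoint supports in the last layer, so low IBE does not imply polynomially bounded coverability.

## 6 Proof Sketch

**Step 1: Error correction** Suppose Lemma 5.1 fails, so the functions $f_i$ have nearly disjoint peaks. Add $2k$ of them with random signs. The positive peaks survive, while the errors add up to only about $\sqrt k\,\eta$. Subtract this amount, truncate, and apply a backup. The result is within $\eta$ of a linear function and has $k$ peaks. After $j$ backups and one more sum, we control $k^{j+1}>2d$ peaks independently. This contradicts the VC dimension of halfspaces.

**Step 2: Elimination** An optimistic hypothesis with a poor greedy policy has a large Bellman residual along that policy. The residual is approximately linear. By Step 1, data from a random surviving hypothesis, followed by $j$ random actions, exposes the residuals of many others. Each phase therefore halves the surviving set or is likely to find a good policy.

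**Step 3: Coresets** A failed uncertainty check yields a halfspace that separates part of one probe from the others. Step 1 limits how often this can happen, so small coresets suffice. Passed checks let us move a bound on a linear function backwards in time with only additive losses.

**Step 4: Hard instances** We hide a reward in an $A$-ary tree with nearly orthogonal features. Each transition adds feature noise that is shared by all actions. This noise smooths the backup of *every* truncated linear function into a nearly sparse vector, which the previous layer can represent. The noise must shrink by a factor of about $\mathcal I$ per layer toward the root, and it is useful down to scale $d^{-1/2}$. For $\mathcal I\approx d^{-\alpha}$, this allows $\lfloor1/(2\alpha)\rfloor$ layers.

## 7 Discussion

Under truncated inherent Bellman error, the factor $\sqrt d$ can be traded for queries, and the exponent of $A$ is the same under all three protocols. Several questions remain open. We do not know whether polynomial time permits logarithmic amplification for fixed $A$, or whether the upper bounds hold without truncation. Our bounds also leave the exponent undetermined when $1/(2\alpha)$ is an integer.

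## A Proofs

### A.1 Proof of Lemma 5.1

**Lemma A.1** (Thresholds). Let $\iota\ge\mathcal I$. For every linear $f$ and $t\in[0,1]$, the function $U(f-t)$ is within $\eta$ of a linear function with weight norm at most $6b$.

*Proof.* We have $H\,Uf=\mathcal T\Pi(Hf)-\mathcal T\Pi0$. Thus $Uf$ is within $2\iota/H$ of a linear function with weight norm at most $2b/H$. For $t>0$, apply the identity
$$\mathrm{cl}(y-t)=(1+t)\,\mathrm{cl}\Big(\frac y{1+t}\Big)-t\,\mathrm{cl}\Big(\frac yt\Big)$$
to $y=\max_af(s',a)$. This gives $U(f-t)=(1+t)U(f/(1+t))-t\,U(f/t)$. The error and the norm grow by a factor of at most $1+2t\le3$. ∎

Suppose the sum in Lemma 5.1 is at most $\eta/4$. The hypothesis implies $\kappa_j\eta\le1$, so $t:=\theta\eta\le1$ and $\eta<1$.

**Construction** Take a complete $2k$-ary tree of height $j+1$, with leaves $1,\dots,n$ at height zero. Split the children of each internal node into $k$ pairs. In each pair, an independent fair coin gives one child the sign $s_c=+1$ and the other the sign $-1$. Also draw independent fair bits $\xi_1,\dots,\xi_n\in\{0,1\}$.

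From the leaves upward, we define linear functions $F_c=g_c+e_c$ with $\|e_c\|_\infty\le\eta$.

- At a leaf $i$, let $F_i=\xi_if_i$ and let $e_i$ be its truncation to $[-\eta,\eta]$. Then $g_i=F_i-e_i$ vanishes outside $G_i$, and it vanishes everywhere if $\xi_i=0$.
- At an internal node $u$, let $S_u=\sum_cs_cF_c$, where $c$ ranges over its children. Let $g_u=U(S_u-t)$, and let $F_u$ be an approximant from Lemma A.1, chosen by a fixed rule.

Put $N_u=\sum_cs_ce_c$ and $Z_u=(|N_u|-t)_+$. The signs of the children of $u$ are independent of their functions $e_c$. Given these functions, $N_u(x)$ is a Rademacher sum of $k$ terms, each of size at most $2\eta$. If $\theta=2k$, then $Z_u=0$. Otherwise Hoeffding's inequality gives $\mathbb EZ_u(x)\le4k\eta e^{-\theta^2/(8k)}$. In both cases,
$$\mathbb EZ_u(x)\le\frac{\eta}{4n^2A^j}\quad\text{for every }x.\tag{A.1}$$

For a leaf $i$, define the interference at an internal node $u$ by
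$$D_u^i=Z_u+\sum_{c\ne i}\mathbf 1_{G_c}\quad\text{at height }1,\qquad D^i_u=Z_u+\sum_cBD_c^i\quad\text{at greater heights.}$$
Both sums are over the children of $u$. Call a leaf *live* if all signs on its path to the root, including its own, are $+1$. There are exactly $k^{j+1}$ live leaves.

**Claim (a).** *If $\xi_i=0$, or if $i$ is not below $u$, then $\mathrm{cl}(S_u-t)\le D_u^i$.*

At height 1, the right side is at least 1 on $\bigcup_{c\ne i}G_c$. Outside this union $S_u=N_u$, so the left side is at most $Z_u$. At greater heights, induction and (P2) give $0\le g_c\le BD^i_c$ for every child. Hence $S_u-t\le\sum_cg_c+Z_u\le D_u^i$.

**Claim (b).** *If $i$ is live, $\xi_i=1$, and $u$ is its ancestor at height $r$, then*
$$\mathrm{cl}(S_u-t)\ge U^{r-1}f_i-\eta-2rt-D^i_u .$$

At height 1, the right side is negative on $\bigcup_{c\ne i}G_c$. Outside this union, $S_u=g_i+N_u\ge f_i-\eta-t-Z_u$, which gives the claim.

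At height $r\ge2$, consider the child $c$ on the path to $i$. It has sign $+1$, and induction and (P3) give
$$g_c\ge U^{r-1}f_i-\eta-2(r-1)t-BD_c^i .$$
Every other child satisfies $s_cg_c\ge-BD_c^i$ by Claim (a). Also $N_u\ge-t-Z_u$. Adding these inequalities bounds $S_u-t$ below by the stated expression. That expression is at most 1, so the bound survives truncation.

**Shattering** Let $o$ be the root. Unrolling the definition gives
$$D_o^i=\sum_{l\ne i}B^j\mathbf 1_{G_l}+\sum_{u\text{ internal}}B^{j+1-\mathrm{height}(u)}Z_u .$$
There are fewer than $n$ internal nodes. By (A.1) and our supposition, $\mathbb E\sum_iD_o^i(x_i)\le\eta/2$. With probability at least $1/2$, therefore, $D_o^i(x_i)\le\eta$ for all $i$.

On this event, Claim (a) gives $S_o(x_i)\le t+\eta$ whenever $\xi_i=0$. For a live leaf with $\xi_i=1$, Claim (b) gives
$$\mathrm{cl}(S_o(x_i)-t)\ge\kappa_j\eta-2\eta-2(j+1)t=2\eta .$$
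So $\xi_i=\mathbf 1\{S_o(x_i)>t+\eta\}$ at every live leaf.

Fix signs under which the event has conditional probability at least $1/2$. This fixes the $q=k^{j+1}\ge2d+4$ live leaves. Since $S_o$ is linear, halfspaces realize at least $2^{q-1}$ labelings of their feature vectors. Lemma B.1 allows at most $\sum_{r\le d+1}\binom qr<2^{q-1}$, a contradiction. ∎

### A.2 Proof of Theorem 5.2

Write $\kappa=\kappa_j$. If $\mathcal I>1/2$, the error bound is trivial. Otherwise fix a guess with $\mathcal I\le\iota\le\max\{\iota_0,2\mathcal I\}$.

**A consistent hypothesis** On the ball of radius $b$, consider the correspondence
$$u\mapsto\{w:\|w\|\le b,\ \|Q_w-\mathcal T\Pi Q_u\|_\infty\le\iota\}.$$
It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. A nearest net point $w^\circ$ satisfies $\|Q_{w^\circ}-\mathcal T\Pi Q_{w^\circ}\|_\infty\le2\iota$.

The map $\mathcal T\Pi$ is a $\gamma$-contraction with fixed point $Q^*$, so $\|Q_{w^\circ}-Q^*\|_\infty\le2H\iota$. Consider the run with the largest $v\le V_{w^\circ}(s_0)$. Initially $w^\circ\in W$, and
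$$V_w(s_0)\ge V^*(s_0)-3H\iota\quad\text{for all }w\in W.\tag{A.2}$$

For each $w\in\mathcal N$, fix $w^+\in\mathcal N$ with $\|Q_{w^+}-\mathcal T\Pi Q_w\|_\infty\le2\iota$. Put $f_w=Q_{w-w^+}/H$ and $G_w=\{|f_w|>\eta\}$. In a given phase, call $w$ *light* if $\nu_W(G_w)\le p$. Call it *bad* if $\mu_{\pi_w}(U^jf_w)>2\kappa\eta$.

**The test** Let $G$ be the set in the indicator of $Y=Y_{w,w'}$. Then $|Y|\le8H\mathbf 1_G$. Since $\mathcal T\Pi Q_w\in[0,H]$, we have two cases.

- If $w=w^\circ$, then $|\bar Q_w-\mathcal T\Pi Q_w|\le2\iota$. Hence $\mathbb E[Y|x]\le-\iota\mathbf 1_G$.
- If $w'=w^+$, then $G=G_w$. On this set, $\bar Q_w-\mathcal T\Pi Q_w$ has the sign of $f_w$ and size at least $4\iota$. Hence $\mathbb E[Y|x]\ge\iota\mathbf 1_G$.

Use $e^z\le1+z+z^2$ for $|z|\le1$, together with $64H^2\omega=\iota/2$. In the first case $\mathbb Ee^{\omega Y}\le1$. In the second, $\mathbb Ee^{-\omega Y}\le\exp(-\nu_W(G_w)\,\omega\iota/2)$.

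By Markov's inequality, a phase deletes $w^\circ$ with probability at most $|\mathcal N|e^{-\lambda}$. It retains a given non-light $w$ with probability at most $e^{\lambda-mp\omega\iota/2}\le e^{-\lambda}$. Except with probability $\delta/3$, neither error occurs in any phase.

A set containing $w^\circ$ cannot be halved $M$ times. So, outside this failure event, there is a phase in which more than half of $W$ is light.

**Few light hypotheses are bad** Suppose the set $W'$ of light, bad hypotheses has size at least $|W|/4$. Since $U^jf_w\le1$, each $w\in W'$ satisfies
$$\mu_{\pi_w}\{U^jf_w\ge\kappa\eta\}\ge\kappa\eta\ge\eta.$$
Draw $n$ independent pairs $(w_i,x_i)$ as follows. Take $w_i$ uniform in $W'$, and take $x_i\sim\mu_{\pi_{w_i}}$ conditioned on $U^jf_{w_i}\ge\kappa\eta$.

The law of $x_i$ is at most $4/\eta$ times $|W|^{-1}\sum_{w\in W}\mu_{\pi_w}$. For $l\ne i$, the hypothesis $w_l$ is light and independent of $x_i$. By (P2),
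$$\mathbb E\,B^j\mathbf 1_{G_{w_l}}(x_i)\le\frac4\eta\cdot A^j\cdot2p=\frac\eta{4n^2}.$$
Summing over $i\ne l$ contradicts Lemma 5.1.

Consider the first phase in which more than half of $W$ is light. At least a quarter of $W$ is then light and not bad. Such a hypothesis is recorded except with probability $\delta/3$.

**Such a hypothesis has a good policy** For $h<j$, the law of $x_h$ under any policy is at most $A^j$ times its law under the uniform policy. Split the occupancy measure at time $j$ and apply (P4):
$$\mu_{\pi_w}(\mathrm{cl}f_w)\le\eta+A^j\mu_{\rm unif}(G_w)+\mu_{\pi_w}(U^jf_w)\le(2\kappa+2)\eta .$$
Here we used $2A^jp\le\eta$. Pointwise, $\Pi Q_w-\mathcal T\Pi Q_w\le2\iota+H\,\mathrm{cl}f_w$. Telescoping along $\pi_w$ gives
$$V_w(s_0)-V_{\pi_w}(s_0)=H\mu_{\pi_w}(\Pi Q_w-\mathcal T\Pi Q_w)\le(12\kappa+14)H\iota .$$
By (A.2) and $\kappa\ge4$, the suboptimality of $\pi_w$ is at most $17\kappa H\iota\le\varepsilon/2+34\kappa H\mathcal I$. The final selection loses at most $\varepsilon/2$.

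Finally, $m=O(A^jn^2H^4\lambda/\iota^4)$. The quantities $n$, $\kappa$, $1/\iota_0$, $\lambda$, the number of phases, and the cost of the final selection are all bounded by polynomials that do not involve $A$. This gives the query bound. ∎

### A.3 Proof of Theorem 5.3

**Random vectors** Set
$$D=\lfloor d/\ell\rfloor-1,\quad\Lambda=C_4\ell\ln(dA),\quad q=\frac\iota{8H\sqrt\Lambda},\quad s=\Big\lceil\frac D\Lambda\Big\rceil,\quad M=\Big\lceil\frac{C_3DH^2}{\iota^2}\Big\rceil .$$
With $C=64C_4$, the hypothesis gives $D\ge q^{-2\ell}$. In particular, $s\le2D/\Lambda$ and $M=O(D^2)$.

Draw independent $N(0,I_D/D)$ vectors $u_y$, one for each action word $y$ of length $1,\dots,\ell$. Draw $M$ further vectors $g_1,\dots,g_M$ from the same distribution. Let $\Gamma$ have all these vectors as columns. The logarithm of the number of columns is $O(\ell\ln(dA))$.

Choose $C_3$ and then $C_4$ large. By Lemmas B.1 and B.2, we can fix an outcome with the following two properties.

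- **(G1)** $\|\Gamma_T^\top\Gamma_T-I\|_{\rm op}\le1/2$ for every set $T$ of at most $2s$ columns.
- **(G2)** For every $v\ne0$ and interval $J$, the fraction of $z\in\{1,\dots,M\}$ with $\sqrt D\,g_z^\top v\in J$ is at most $\frac{|J|}{2\|v\|}+\frac\iota{4H}$.

**Interpolation** For every $s$-sparse vector $\zeta$, there is a $w$ with
$$\|w\|\le3\|\zeta\|,\qquad\|\Gamma^\top w-\zeta\|_\infty\le\|\zeta\|/\sqrt s.\tag{A.3}$$
To see this, put $\zeta_0=\zeta$ and $r_i=\zeta_i-\Gamma^\top\Gamma\zeta_i$. Let $\zeta_{i+1}$ keep the $s$ entries of $r_i$ that are largest in absolute value. Applying (G1) to the union of the two supports gives $\|\zeta_{i+1}\|\le\|\zeta_i\|/2$. Also $\|r_i-\zeta_{i+1}\|_\infty\le\|\zeta_{i+1}\|/\sqrt s$.

Take $w=\sum_i\Gamma\zeta_i$. Then $\zeta-\Gamma^\top w=\sum_i(r_i-\zeta_{i+1})$, and summing the geometric series proves (A.3).

**The MDPs** For $i=1,\dots,\ell$, layer $i$ has states $(y,z)$ with $y\in\mathcal A^{i-1}$ and $z\in\{1,\dots,M\}$. The initial state is $(\emptyset,1)$.

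Before layer $\ell$, action $a$ leads to $(ya,z')$ with $z'$ uniform. From layer $\ell$, every action leads to an absorbing state with zero reward and zero features. The MDPs are indexed by $y^*\in\mathcal A^\ell$. The reward is 1 when $ya=y^*$ and 0 otherwise.

Each layer has its own block of $D+1$ coordinates. In layer $i$,
$$\phi((y,z),a)=\big(1,\ u_{ya}+\sigma_i\sqrt D\,g_z\big),\qquad\sigma_i=q^{\ell-i+1}.$$
We normalize the features at the end.

Note that $\sigma_i\sqrt D\ge1$, and hence $1/\sqrt s\le\sigma_i\sqrt\Lambda$. If $\zeta$ is $s$-sparse and supported on words of length $i$, then the vector $w$ from (A.3) satisfies
$$\big|w^\top(u_y+\sigma_i\sqrt D\,g_z)-\zeta_y\big|\le2\sigma_i\sqrt\Lambda\,\|\zeta\|\quad\text{for all }y\in\mathcal A^i\text{ and all }z.\tag{A.4}$$

**The inherent Bellman error** Fix any weight vector. At the absorbing state, its backup is zero. In layer $\ell$, the backup is the indicator of $y^*$, which (A.4) fits with error $2q\sqrt\Lambda\le\iota$.

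Now let $i<\ell$ and $\sigma=\sigma_{i+1}$. Let $(c,v)$ be block $i+1$ of the weight vector. For $y\in\mathcal A^i$, put $m_y=\max_au_{ya}^\top v$. The noise is shared by all actions. So the backup at any pair whose action completes the word $y$ equals $\Psi(m_y)$, where
$$\Psi(m)=\frac\gamma M\sum_z\Pi\big(c+m+\sigma\sqrt D\,g_z^\top v\big).$$
The constant feature represents $\Psi(0)$, which settles the case $v=0$. Otherwise, write $\Pi(\cdot)=\int_0^H\mathbf 1\{\cdot>u\}\,du$ and apply (G2) at each $u$. This gives
$$|\Psi(m)-\Psi(0)|\le\beta|m|+\iota/4,\qquad\text{where }\beta=\frac{4H}{3\sigma\|v\|}.\tag{A.5}$$

Select the $s$ words with the largest $|m_y|$, or all words if there are fewer than $s$. On these words, let $\zeta_y$ be $\Psi(m_y)-\Psi(0)$ truncated to $[-\beta|m_y|,\beta|m_y|]$. Set the other entries of $\zeta$ to zero.

Different words attain their maxima at different columns of $\Gamma$. By (G1), the selected words therefore satisfy $\sum m_y^2\le\frac32\|v\|^2$. Hence $\|\zeta\|\le2H/\sigma$. Every omitted word satisfies
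$$\beta|m_y|\le\frac{2H}{\sigma\sqrt s}\le2Hq\sqrt\Lambda=\iota/4 .$$
Thus $\Psi(0)+\zeta_y$ is within $\iota/2$ of the backup for every $y$. By (A.4), fitting $\zeta$ adds at most $4Hq\sqrt\Lambda=\iota/2$. The total error is at most $\iota$.

Each block of the fitted weight has norm at most $7H\sqrt D$, so the full weight has norm at most $7H\sqrt d$. The features have norm at most $4\sqrt d$. Dividing them by $4\sqrt d$ gives $\|\phi\|\le1$ and $\mathcal I\le\iota$ with $b=28Hd$.

**Counting queries** The value of a policy is $\gamma^{\ell-1}$ times the probability that its first $\ell$ actions spell $y^*$. So a policy has suboptimality below $\gamma^{\ell-1}/2$ for at most one $y^*$.

Suppose the planner makes at most $Q$ expected queries on every instance. Stop it before it exceeds $6Q$ queries. By Markov's inequality, it still succeeds with probability at least $1/2$.

Couple each run with a run on the MDP whose rewards are all zero. The two runs agree until $y^*$ is queried. Success therefore requires that the zero-reward run either queries $y^*$ or outputs a policy that is good for $y^*$. In each outcome this holds for at most $6Q+1$ words. Summing over $y^*$ gives $A^\ell/2\le6Q+1$. ∎

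**Remark A.2.** The same instances have error at most $\iota$ for untruncated backups of linear functions bounded by $H$. For such a function, (G2) gives $1\le H/(\sigma\|v\|)+1/4$, so $\beta\ge1$. The untruncated version of $\Psi$ is 1-Lipschitz, and (A.5) still holds.

### A.4 Proof of Theorem 5.5

Write $\kappa=\kappa_j$. As before, we may assume $\mathcal I\le1/2$ and fix a guess with $\mathcal I\le\iota\le\max\{\iota_0,2\mathcal I\}$.

Every $\mathcal D_r$ has at most $N=2n\lambda m$ elements, and $N$ is polynomial in $d,A^L,H,1/\varepsilon,\lambda$. Choosing $C_0$ last and large enough ensures $2^\lambda\ge8KN/\delta$.

Apply Lemma B.1 to every probe and to each of the $L$ initial samples. Except with probability $\delta/4$, all of them estimate the probability of every slab to within $\rho$. We work on this event, and note that $A^L\rho\le\eta$.

**Lemma A.3.** In any list of $2n+1$ pairs probed in one stage, fewer than $n$ entries have uncertainty above $\Delta$ relative to the other entries.

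*Proof.* Let $x$ be an entry with uncertainty above $\Delta$, and let $\mathcal Y$ be the union of the other probes. Take a maximizing $\Sigma$, and take $\beta>0$ with $\beta^2$ slightly larger than $\max_{y\in\mathcal Y}\|\phi(y)\|^2_\Sigma$. Then more than a fraction $\gamma^{-L}\Delta$ of the points $z\in\mathcal Y_x$ satisfy $\|\phi(z)\|_\Sigma^2>128\lambda\beta^2$.

Draw $v\sim N(0,\Sigma)$ and put $g=\phi^\top v/(\beta\sqrt{2\lambda})$. With probability at least $1-2Ne^{-\lambda}\ge3/4$, we have $|g|\le1$ on $\mathcal Y$. At each point $z$ above, $g(z)$ has standard deviation at least 8, so $|g(z)|\ge2$ with probability at least $3/4$. By symmetry, the probability that $|g|\le1$ on $\mathcal Y$ and $g(z)\ge2$ is at least $1/4$.

Averaging over $z$ yields a linear $g$ with $|g|\le1$ on $\mathcal Y$ and
$$\gamma^LP_x^L\{g\ge2\}\ge\Delta/4-\rho\ge(2\kappa+1)\eta .$$

Suppose $n$ entries $x_i$ have such functions $g_i$. By Lemma A.1, choose a linear $f_i$ within $\eta$ of $U(g_i-1)$. Then (P1) and (P4) give $U^jf_i(x_i)\ge2\kappa\eta$.

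For $G_l=\{|f_l|>2\eta\}$, we have $\mathbf 1_{G_l}\le\eta^{-1}B\mathbf 1_{\{g_l>1\}}$. If $i\ne l$, the probe of $x_i$ misses $\{g_l>1\}$. Therefore
$$B^j\mathbf 1_{G_l}(x_i)\le A^L\rho/\eta=\eta/(2n^2).$$
This contradicts Lemma 5.1 applied with $2\iota$ in place of $\iota$. ∎

By Lemma A.3 and exchangeability, a uniform element of $\mathcal X$ has uncertainty above $\Delta$ relative to $2n$ other uniform draws with probability less than $1/2$. Uncertainty can only decrease as $\mathcal C$ grows. So each repetition in step 2 at least halves the expected size of $\mathcal X$.

Except with probability $KN2^{-\lambda}\le\delta/4$, every stage ends with $\mathcal X$ empty. In that case $\mathrm{unc}(x|\mathcal C)\le2\Delta$ for all $x\in\mathcal D_r$. We also work on this event. Put
$$\tau=8A^L\Delta,\qquad t=256\lambda A^L\tau.$$

**Lemma A.4.** Let $f$ be linear with weight norm at most $6b$, and suppose $|f|\le\tau$ on $\mathcal D$. For every policy $\pi$ and every $h<K$,
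$$\gamma^h\,\mathbb E_\pi\min\{1,|f(x_h)|\}\le4Kt .$$

*Proof.* We may assume $t\le1$. First suppose only that $f=\phi^\top v$, with $\|v\|\le6b$, satisfies $|f|\le\tau$ on $\mathcal D_{r+1}$. For $u\ge t\ge\eta$, the matrix $\Sigma=vv^\top/u^2$ is feasible in the check. Hence every $x\in\mathcal D_r$ satisfies
$$P_x^L\{f>u\}\le\rho+2\gamma^{-L}\Delta+128\lambda\tau^2/u^2 .$$
Integrate over $u\in[t,t+1]$ and apply (P2):
$$0\le U^L(f-t)(x)\le A^L\big(3\Delta+128\lambda\tau^2/t\big)=7\tau/8 .$$

By $L$ applications of Lemma A.1 and (P1), there is a linear $f'$ within $L\eta\le\tau/8$ of $U^L(f-t)$. Its weight norm is at most $6b$. Thus $|f'|\le\tau$ on $\mathcal D_r$, and $U^Lf\le f'+2t$ everywhere.

Write $h=rL+h_0$ with $0\le h_0<L$. Applying the preceding step $r$ times gives a linear $f''$ with $|f''|\le\tau$ on $\mathcal D_0$ and $U^{rL}f\le\mathrm{cl}f''+2rt$. The law of $x_{h_0}$ under $\pi$ is at most $A^L$ times its law under the uniform policy. By (P4),
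$$\gamma^h\,\mathbb E_\pi\mathrm{cl}f(x_h)\le\tau+A^L\rho+2rt\le2Kt .$$
Adding the same bound for $-f$ proves the lemma. ∎

**Value iteration** By Hoeffding's inequality, $O(H^2\lambda/\iota^2)$ queries per estimate make all estimates in step 3 accurate, except with probability $\delta/4$.

Let $Q_i^+$ be a linear function within $\iota$ of $\mathcal T\Pi Q_{i-1}$, with weight norm at most $b$. It fits the estimates to within $2\iota$, so $Q_i$ fits them to within $3\iota$. Thus $f_i=(Q_i-Q_i^+)/H$ satisfies $|f_i|\le5\iota/H\le\tau$ on $\mathcal D$, and Lemma A.4 applies to it.

The residual $e_i=\Pi Q_i-\mathcal T\Pi Q_{i-1}$ satisfies $|e_i|\le\iota+H\min\{1,|f_i|\}$. For every policy $\pi$, telescoping gives
$$\max_a\Pi Q_K(s_0,a)\ge\mathbb E_\pi\sum_{h<K}\gamma^h\big(R(x_h)+e_{K-h}(x_h)\big),$$
with equality for the recorded policy $\hat\pi$. Comparing $\hat\pi$ with an optimal policy yields
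$$V^*(s_0)-V_{\hat\pi}(s_0)\le\gamma^KH+2K(\iota+4HKt)\le\varepsilon/8+CA^{2L}\kappa\lambda K^2\iota .$$
Take $C_1=4C$. The bound on $\iota$ and the final selection then give the stated error.

**Cost** For every guess, the algorithm draws polynomially many samples and solves polynomially many convex programs. These programs have explicit Lipschitz objectives over a ball or a trace-bounded semidefinite set. The ellipsoid method solves them to the required additive accuracy in polynomial time, with logarithmic dependence on the radius.

For the stated choice of $L$, we have $A^{2L}\le A^2e^{\sqrt{\ln A\ln d}}\le A^2\sqrt{Ad}$ and $d^{1/(2L)}\le e^{\sqrt{\ln A\ln d}}$. This proves the last assertion. ∎

## B Auxiliary Lemmas

**Lemma B.1** (VC bounds; see Vershynin [2018, Chapter 8]). Affine halfspaces induce at most $\sum_{r\le d+1}\binom qr$ labelings of any $q$ points in $\mathbb R^d$.

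Call $\{z:v^\top z\in J\}$ a *slab*, where $J$ is any interval, possibly unbounded. Draw $m$ independent samples from any distribution on $\mathbb R^d$. With probability at least $1-\delta$, the empirical and true probabilities of all slabs differ by at most $C\sqrt{(d+\ln(1/\delta))/m}$.

**Lemma B.2** (Restricted isometry [Baraniuk et al., 2008]). Let $\Gamma\in\mathbb R^{D\times N}$ have independent Gaussian entries with mean zero and variance $1/D$, where $N\ge2$. If $D\ge Cs\ln N$, then with probability at least $3/4$, every set $T$ of at most $2s$ columns satisfies $\|\Gamma_T^\top\Gamma_T-I\|_{\rm op}\le1/2$.
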